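# Data fusion for heterogeneous treatment effects with a rough propensity score: loss of efficiency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounded observational study can sharpen a trial's estimate of treatment effect heterogeneity when the effect and the confounding function follow parametric models. The known guarantee requires the propensity score to be learned faster than the fourth-root rate, however well the marginal outcome regression is known. We study what is possible without this requirement, for linear structural models, bounded outcomes and continuous covariates. If the sample sizes are comparable and the observed treatment contrast is nonzero almost everywhere, a slower rate removes the entire gain: the local asymptotic minimax bound is that of the trial alone. A larger observational study can restore a gain if the contrast crosses zero transversally on a set that determines it up to scale. Under this condition we find the local minimax rates for testing and estimating the effect modifiers excluded from the confounding function. With black-box nuisance estimates, the testing rate has a logarithmic regime and a cube-root regime. If the outcome regression is known and the propensity score is only known to be bounded away from 0 and 1, then $m$ observational patients improve on the testing rate of $n$ trial patients exactly when $m\gg n^{3/2}$. With an $\alpha$-smooth propensity score in $d$ dimensions, a known covariate density and an outcome regression of smoothness at least $d/2-\alpha$, the testing exponent has elbows at $d=4\alpha$ and $d=4\alpha+5$, and always exceeds $(1+\alpha)/(3+2\alpha)$.

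**Keywords:** Confounding function; higher-order influence function; maximum score; minimax lower bound; structural model.

## 1 Introduction

A randomized trial identifies how a treatment effect varies across patients, but it is seldom large enough to measure that variation. Registries are large, but their treatment choices may depend on variables that were never recorded. Yang, Liu, Zeng and Wang (2020), hereafter YLZW, combine the two sources through parametric models for the heterogeneous treatment effect (HTE) $\tau$ and the confounding function $\lambda$. The observational study measures the contrast $\theta=\tau+\lambda$, so it is informative about the effect modifiers that appear in $\tau$ but not in $\lambda$.

Their estimator attains the semiparametric efficiency bound under a condition on the nuisance rates. Suppose that the two sample sizes are of order $m$, and that the propensity score $e$ and the marginal outcome regression $\mu$ are learned with $L_2$ errors $\epsilon_e$ and $\epsilon_\mu$. Their Condition 5 ensures that
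$$
\epsilon_e(\epsilon_e+\epsilon_\mu)=o(m^{-1/2}). \tag{1}
$$
No accuracy in $\mu$ compensates for $\epsilon_e\gg m^{-1/4}$.

Hidden confounding makes this asymmetry important. If treatment has no effect, then $\mu$ describes the natural course of the disease and may be smooth, however irregularly treatment is assigned. The arm-specific regressions equal $\mu+(a-e)\lambda$, so they inherit the irregularity of $e$ wherever $\lambda\ne0$. Switching to doubly robust G-estimation with the control regression (Robins, 1994) therefore does not remove the squared error.

In this paper, we ask how far (1) can be weakened for linear structural models with bounded outcomes and continuous covariates. Theorem 1 treats comparable sample sizes and a contrast that is nonzero almost everywhere. Once $m^{1/2}\epsilon_e(\epsilon_e+\epsilon_\mu)\to\infty$, no part of the efficiency gain survives, even if the confounding function is known.

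The answer changes when the observational study is much larger than the trial. Undetected variation in $e$ multiplies the contrast by an unknown positive function, which cannot move the set where the contrast vanishes. If the contrast crosses zero transversally and that set determines it up to scale, the patients near the set remain informative. Theorem 2 gives the resulting minimax rates for all $(\epsilon_e,\epsilon_\mu)$. Theorem 3 gives them for Hölder classes with $\alpha+\beta\ge d/2$ and a known covariate density. In both theorems the upper and lower bounds agree up to constants.

These results relate to four lines of work.

*Data Fusion.* Kallus, Puli and Shalit (2018) use a trial to fit a parametric correction to a confounded estimate. Chen, Zhang and Ye (2021) derive minimax rates in terms of the size of the confounding bias. Here both structural models are correct, and the obstacle is adjustment for the measured covariates.

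*Structure-Agnostic Bounds.* We use the black-box framework of Balakrishnan, Kennedy and Wasserman (2023). The closest result is Theorem 3.1 of Jin, Mackey and Syrgkanis (2025): for a constant effect of a binary treatment, the double machine learning rate $m^{-1/2}+\epsilon_e\epsilon_\mu+\epsilon_e^2$ is optimal. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the constant-effect theory by separating approximation error from stochastic error. Theorem 2 shows that the squared term can be beaten for effect modifiers, and identifies what replaces it.

*Smoothness Classes.* Robins et al. (2008, 2009) obtain the rate $m^{-4\alpha/(d+4\alpha)}$ for quadratic functionals when $\alpha<d/4$. We use their second-order estimators as building blocks. Kennedy et al. (2024, Remark 1) show that a marginal regression smoother than the propensity score does not improve the worst-case rate for a nonparametric HTE. Liu and Neykov (2026) study global losses. The exponents in these problems tend to zero as $d$ grows with $\alpha$ fixed, whereas the exponent in Theorem 3 does not.

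*Maximum Score Estimation.* Estimating an index from the sign of a regression goes back to Manski (1975). Kim and Pollard (1990) derive the cube-root rate, and Horowitz (1992) improves it by smoothing. Kallus (2021) exploits the invariance of optimal treatment rules under positive reweighting. Our estimators borrow these ideas. The rate in Theorem 3 arises from combining Horowitz's smoothing with a second-order correction.

## 2 Basic setup

### 2.1 Notation, two data sources, and structural models

Let $X\in\mathcal X=[0,1]^d$ be the covariates, $A\in\{0,1\}$ the treatment and $Y\in[0,1]$ the outcome. We observe two independent i.i.d. samples: a trial of size $n$ and an observational study of size $m$. In the observational study, write
$$
e=\mathrm E(A\mid X),\quad \nu=e(1-e),\quad \mu=\mathrm E(Y\mid X),\quad \mu_a=\mathrm E(Y\mid A=a,X),
$$
together with $\sigma_a^2=\mathrm{var}(Y\mid A=a,X)$ and $\theta=\mu_1-\mu_0$. The norm $\|\cdot\|$ is the $L_2$ norm under the observational covariate law.

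Under the transportability and randomization assumptions of YLZW, the contrast in the trial is $\tau$, and $\theta=\tau+\lambda$. We work directly with these restrictions on the observed data. They are always compatible with a causal model, since one can set $Y(a)=Y+(a-A)\tau(X)$ in the observational study.

The structural models are $\tau_\varphi=\varphi^{\top}z_\tau$ and $\lambda_\phi=\phi^{\top}z_\lambda$, where the basis functions are infinitely differentiable on $\mathbb R^d$. Let $\psi=(\varphi,\phi)$. We split $z_\tau=(z_1,z_2)$ and $\varphi=(\varphi_1,\varphi_2)$, where $z_2$ is a subvector of $z_\lambda$ and the components of $z=(z_1,z_\lambda)$ are linearly independent on $\mathcal X$. We assume that $z_1$ is nonempty, which is the case in which Theorem 3 of YLZW gives a gain.

### 2.2 Reference distribution and nuisance classes

All bounds are local to a fixed pair of laws for the two studies. Its features carry the superscript $\circ$.

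**Assumption 1 (Reference distribution).** The reference pair follows the structural models with parameter $\psi^\circ$. In both studies, the propensity score lies in $[2c_e,1-2c_e]$ for some $c_e>0$, and the arm-specific variances are bounded away from zero. The observational covariates have a density $p$ bounded away from zero and infinity on $\mathcal X$. In the trial, $\mathrm E(z_\tau z_\tau^\top)$ is nonsingular.

Fix a sufficiently small $r>0$. Our models contain the pairs of laws that follow the structural models with $|\psi-\psi^\circ|\le r$, have the reference covariate laws and trial propensity score, and satisfy $c_e\le e\le1-c_e$. We add one of two restrictions on the observational nuisance functions.

* The *black-box model* $\mathcal M_B(\epsilon_e,\epsilon_\mu)$ requires $\|e-\hat e\|\le\epsilon_e$ and $\|\mu-\hat\mu\|\le\epsilon_\mu$, where $\epsilon_e,\epsilon_\mu\in[0,1]$. The functions $\hat e=e^\circ$ and $\hat\mu=\mu^\circ$ represent fits obtained from independent data.
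* The *Hölder model* $\mathcal M_H(\alpha,\beta)$, with $\alpha,\beta>0$, requires $\|e\|_{C^\alpha}\le B$ and $\|\mu\|_{C^\beta}\le B$. We assume that both inequalities are strict at the reference.

Here $C^\alpha$ consists of the functions whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$. As usual in minimax theory, a procedure may depend on the model.

### 2.3 The origin of the squared error

Let $\tilde A=A-\hat e$, $\tilde Y=Y-\hat\mu$, $\Delta_e=e-\hat e$ and $\Delta_\mu=\mu-\hat\mu$. Then
$$
\mathrm E(\tilde A\tilde Y\mid X)=\theta\nu+\Delta_e\Delta_\mu,\qquad \mathrm E(\tilde A^2\mid X)=\nu+\Delta_e^2. \tag{2}
$$
The residual regression of Robinson (1988), which underlies the YLZW estimator, compares these two moments. When $\Delta_\mu=0$, their ratio is $\theta\nu/(\nu+\Delta_e^2)$. An error in the propensity score thus attenuates the contrast without changing its sign.

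## 3 Loss of the efficiency gain

In this paragraph, all quantities refer to the reference trial. Let $W=1/\mathrm{var}(Y\mid A,X)$ and
$$
S_{\rm rct}=z_\tau\Big\{A-\frac{\mathrm E(AW\mid X)}{\mathrm E(W\mid X)}\Big\}W\{Y-\mathrm E(Y\mid A,X)\},\qquad \Gamma=\mathrm E(S_{\rm rct}S_{\rm rct}^\top).
$$
This is the trial-only efficient score of YLZW, and $\Gamma^{-1}$ is the trial-only efficiency bound. A nonnegative loss is *bowl-shaped* if its sublevel sets are convex and symmetric about zero.

**Theorem 1 (Complete loss of the gain).** *Suppose that Assumption 1 holds, that $\theta^\circ\ne0$ almost everywhere, and that $n/m$ converges to a positive finite limit. Take either $\mathcal M_B$ with $m^{1/2}\epsilon_e(\epsilon_e+\epsilon_\mu)\to\infty$, or $\mathcal M_H$ with $\alpha<d/4$. Then, for every sequence of estimators based on both samples and every bounded bowl-shaped loss $\ell$,*
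$$
\lim_{T\to\infty}\liminf_{n\to\infty}\ \sup_{\phi=\phi^\circ,\ |\varphi-\varphi^\circ|\le Tn^{-1/2}}\mathrm E\,\ell\{n^{1/2}(\hat\varphi-\varphi)\}\ \ge\ \mathrm E\,\ell\{\mathcal N(0,\Gamma^{-1})\},
$$
*where the supremum is over members of the model. In the Hölder model, and in the black-box model when $m^{1/2}\epsilon_e^2\to\infty$, this remains true if $\mu=\mu^\circ$ is known.*

Apart from the boundary case, the rate in (1) therefore separates the full gain established by YLZW from no gain at all.

## 4 Minimax rates with a large observational study

### 4.1 Zero crossing and the criteria of performance

We now let $m$ and $n$ vary freely and ask how small a value of $\varphi_1$ can be detected.

**Assumption 2 (Informative zero crossing).** (i) $\varphi_1^\circ=0$. (ii) $\nabla\theta^\circ\ne0$ at every zero of $\theta^\circ$ in $\mathcal X$. (iii) Every linear combination of the components of $z$ that vanishes on $\mathcal Z=\{x\in(0,1)^d:\theta^\circ(x)=0\}$ is a multiple of $\theta^\circ$.

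Part (i) places the reference in the null hypothesis. Part (iii) is a noncollinearity condition like that of YLZW, imposed on the zero set. For example, their lung cancer analysis has the form $z_\tau=(x_1^2,1,x_1)$ and $z_\lambda=(1,x_1,\dots,x_d)$. For these bases, (ii) and (iii) hold whenever the affine function $\theta^\circ$ changes sign in $\mathcal X$ and involves a covariate other than $x_1$.

By (i), $\theta^\circ$ lies in the span of $z_\lambda$. Complete it to a basis $(\theta^\circ,q_2)$ of that span and set $q=(z_1,q_2)$. Every contrast in the model can then be written as
$$
\theta=sf_b,\qquad f_b=\theta^\circ+b^\top q,\qquad \varphi_1=sb_1 .
$$
We call $s$ the scale and $b=(b_1,b_2)$ the shape. We take $r$ so small that $s\in[1/2,2]$ and $|b|\le r_1$, with $r_1$ as in Lemma 3 below.

The *detection boundary* $\delta^*$ is the infimum of those $\delta$ for which some test of $\varphi_1=0$ against $|\varphi_1|\ge\delta$ has both error probabilities at most $1/4$ throughout the model. For $0<t\le r$, the *minimax error* is
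$$
R(t)=\inf\Big\{x>0:\ \inf_{\hat\varphi_1}\sup_{|\varphi_1|\le t}\mathrm P(|\hat\varphi_1-\varphi_1|>x)\le1/4\Big\}.
$$
In each model we find a shape rate $\rho$ and a scale rate $\bar\rho$ such that
$$
\delta^*\asymp\min(n^{-1/2},\rho),\qquad R(t)\asymp\min(t,\ n^{-1/2},\ \rho+t\bar\rho). \tag{3}
$$
These relations hold for all $n\ge1$ and all sufficiently large $m$. Their constants do not depend on $n,m,t,\epsilon_e$ or $\epsilon_\mu$.

The estimators below split the observational sample into a fixed number of equal parts. Each stage uses a fresh part, whose average is denoted by $\mathrm P_m$. Estimates of $s$ and $b$ are always projected onto $[1/2,2]$ and $\{|b|\le r_1\}$.

### 4.2 Black-box nuisance estimates

**Theorem 2 (Structure-agnostic rates).** *Suppose that Assumptions 1 and 2 hold, and let $\rho_0=m^{-1/2}+\epsilon_e\epsilon_\mu$ and $\Lambda=\epsilon_e^2/\rho_0$. Then (3) holds in $\mathcal M_B(\epsilon_e,\epsilon_\mu)$ with*
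$$
\rho=\rho_0+\min\Big\{\frac{\epsilon_e^2}{\log(2+\Lambda)},\ \big(m^{-1}+\epsilon_\mu^2\big)^{1/3}\Big\},\qquad \bar\rho=\rho_0+\epsilon_e^2 .
$$

The rate $\bar\rho$ is the usual double machine learning guarantee. To see how $\rho$ differs, take $\epsilon_\mu=0$ and $\epsilon_e=m^{-a}$. Then
$$
\rho\asymp\begin{cases}m^{-1/2},&a\ge1/4,\\ m^{-2a}/\log m,&1/6\le a<1/4,\\ m^{-1/3},&0\le a<1/6.\end{cases}
$$
In particular, if $\epsilon_e=1$ and $\epsilon_\mu=O(m^{-1/2})$, then $\delta^*=o(n^{-1/2})$ if and only if $m/n^{3/2}\to\infty$.

Three estimators of the shape are needed.

1. *Residual regression.* Regress $\tilde Y$ on $\tilde Az$, and let $(\tilde s,\tilde b)$ be the scale and shape of the fitted contrast.
2. *Maximum score.* Let $\check b$ maximize $\mathbb M_m(b')=\mathrm P_m[\tilde A\tilde Y1\{f_{b'}>0\}]$ over $|b'|\le r_1$.
3. *Inverse contrast weighting.* With $w=\Lambda^{-1/2}$ and $\varpi=1/\max(|f_{\tilde b}|,w)$, let $\hat b$ solve
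$$
\mathrm P_m\{\varpi q\tilde A(\tilde Y-\tilde sf_{\hat b}\tilde A)\}=0. \tag{4}
$$

None of the three uses the covariate density.

### 4.3 Smooth nuisance functions

**Theorem 3 (Hölder rates).** *Suppose that Assumptions 1 and 2 hold and that $\alpha+\beta\ge d/2$. In $\mathcal M_H(\alpha,\beta)$, where the covariate density is known, (3) holds with $\bar\rho=m^{-\min\{1/2,\,4\alpha/(d+4\alpha)\}}$ and $\rho=m^{-\kappa}$, where*
$$
\kappa=\begin{cases}\dfrac12,&d\le4\alpha,\\[2mm] \dfrac{d+6\alpha}{3d+8\alpha},&4\alpha<d\le4\alpha+5,\\[3mm] \dfrac{(1+\alpha)d+3\alpha}{(3+2\alpha)d+4\alpha},&d>4\alpha+5.\end{cases}
$$
*The lower bounds hold even if $\mu$ is known.*

The exponent $\kappa$ is continuous and nonincreasing in $d$, and it stays above its limit $(1+\alpha)/(3+2\alpha)$. That limit has the form of the smoothed maximum score exponent. For a Lipschitz propensity score and $\beta\ge d/2-1$, the comparison is as follows.

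| $d$ | 4 | 6 | 9 | 20 | $\to\infty$ |
|---|---|---|---|---|---|
| Exponent of $\bar\rho$ | $1/2$ | $2/5$ | $4/13$ | $1/6$ | $0$ |
| Exponent of $\rho$ | $1/2$ | $6/13$ | $3/7$ | $43/104$ | $2/5$ |

When $d>4\alpha$, two lengths govern the rate. One is the width $w=m^{2\kappa-1}$ of a strip around the zero set. The other is the scale $h=(w^2/m)^{1/d}$ at which the propensity score is resolved. Direct substitution shows that $w\to0$, that $h\le w$ exactly when $d\le4\alpha+5$, and that
$$
\rho=(mw)^{-1/2}=wh^\alpha(h\wedge w)^\alpha=w(m^2h^dw)^{-1/2}. \tag{5}
$$
The second elbow occurs when the strip becomes thinner than the fluctuations of the propensity score.

To define the estimator, let $J$ be a smooth, compactly supported kernel on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\vee\beta\rceil$. Put $J_h=h^{-d}J(\cdot/h)$. For $V\in\{A,Y\}$ and a weight function $g$, define the second-order statistic
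$$
\hat C_{V,h}(g)=\mathrm P_m\Big(\frac{gAV}{p}\Big)-\mathrm U_m\Big\{\frac{A_iV_j\,\Omega(X_i,X_j)}{p(X_i)p(X_j)}\Big\},
$$
where $\mathrm U_m$ averages over ordered pairs $i\ne j$ and
$$
\Omega(x,x')=g(x)J_h(x-x')+g(x')J_h(x'-x)-\int g(y)J_h(y-x)J_h(y-x')\,dy .
$$
Write $\hat C_Y$ for $\hat C_{Y,m^{-1/d}}$. Let $\omega$ be the cutoff function of Lemma 3, and let $\bar h=\min(m^{-1/d},m^{-2/(d+4\alpha)})$. The coefficient vector $\hat C_{A,\bar h}(\omega zz^\top)^{-1}\hat C_Y(\omega z)$ gives initial estimates $(\tilde s,\tilde b)$.

If $d>4\alpha$, take a bounded kernel $K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $\varpi=\omega\,w^{-1}K(f_{\tilde b}/w)$, and update $\tilde b$ to the solution $\hat b$ of the linear equation
$$
\hat C_Y(\varpi q)=\tilde s\,\hat C_{A,h}(\varpi qf_{\hat b}). \tag{6}
$$
The update is repeated a fixed number of times.

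### 4.4 The role of the variance function

In YLZW, the variance function affects only efficiency. Our lower bounds leave it unrestricted, as they do. Restricting it can change the rate.

**Proposition 1 (Constant variance).** *Suppose that Assumptions 1 and 2 hold. On the submodel of $\mathcal M_B$ in which $\sigma_0^2=\sigma_1^2$ is an unknown constant, $\varphi_1$ can be estimated with error $O_{\mathrm P}(m^{-1/2}+\epsilon_e\epsilon_\mu)$.*

The estimator is a reverse regression. It is related to the identification through variance restrictions studied by Lewbel (2012).

**Remark 1.** We do not treat Hölder classes with $\alpha+\beta<d/2$ or an unknown covariate density, nor adaptation to unknown smoothness or error levels.

## 5 Proofs of the main results

### 5.1 A roadmap and preliminaries

The lower bounds hide a change of contrast behind random fluctuations of the nuisance functions. Lemma 1 bounds the distance between the resulting mixtures, and Lemma 2 constructs smooth fluctuations. Lemma 3 describes the geometry of the zero set.

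Constants $c$ and $C$ may change from line to line. They depend only on the reference pair, the bases and $(\alpha,\beta,B)$. The radius $r$ is chosen small in terms of them, and the constants in (3) may also depend on $r$. We take $m$ sufficiently large. The Hellinger distance $H$ is the $L_2$ distance between root densities, so it bounds the total variation distance.

*Trial laws.* Let $Q_\varphi$ have density $1+(\varphi-\varphi^\circ)^\top S_{\rm rct}$ with respect to the reference trial. The score is bounded and has mean zero given $(A,X)$. Moreover, $\mathrm E(S_{\rm rct}Y\mid A,X)$ differs between the arms by $z_\tau$. Hence $Q_\varphi$ has the reference design and contrast $\tau_\varphi$. This family is differentiable in quadratic mean at $\varphi^\circ$ with information $\Gamma$, and
$$
H^2(Q_\varphi^n,Q_{\varphi'}^n)\le Cn|\varphi-\varphi'|^2. \tag{7}
$$

*Observational laws.* Given functions $\theta,u,g$, set
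$$
e=e^\circ+u\sqrt{\nu^\circ},\qquad \mu=\mu^\circ+g\sqrt{\nu^\circ},\qquad \mu_a=\mu+(a-e)\theta .
$$
With $\pi_1=e$ and $\pi_0=1-e$, define
$$
L=\frac{\pi_A}{\pi_A^\circ}\Big\{1+\frac{(\mu_A-\mu_A^\circ)(Y-\mu_A^\circ)}{(\sigma_A^\circ)^2}\Big\}.
$$
If $\theta-\theta^\circ$, $u$ and $g$ are uniformly small, then $1/2\le L\le2$ and $c_e\le e\le1-c_e$. In that case $L$ is the density, relative to the reference, of a law $P_{\theta,u,g}$ with covariate density $p$, nuisance functions $(e,\mu)$ and contrast $\theta$. Since $\pi_A\mu_A=\pi_A\mu+(2A-1)\theta e(1-e)$, expansion gives
$$
L=1+l_0\{\theta(1-u^2)+ug-\theta^\circ\}+(l_1+l_2\theta)u+l_3g, \tag{8}
$$
where the $l_j$ are bounded functions of $(A,X,Y)$ determined by the reference.

Choose $\Psi\in C_c^\infty\{(-1,1)^d\}$ with $\sum_{j\in\mathbb Z^d}\Psi(x-j)^2=1$. For independent uniform signs $\xi_j$ and $0<h\le1$, let
$$
\zeta(x)=\sum_j\xi_j\Psi(x/h-j).
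$$
The field $\zeta$ has the same law as $-\zeta$. It satisfies $\mathrm E\zeta(x)^2=1$, $|\zeta|\le2^{d/2}$ and $|\partial^k\zeta|\le C_kh^{-k}$, where $\partial^k$ denotes any derivative of order $k$. For amplitude functions $U$ and $G$, define
$$
\bar P(\theta,U,G)=\mathrm E_\zeta P^m_{\theta,U\zeta,G\zeta},\qquad D=\theta(1-U^2)+UG .
$$

**Lemma 1.** *There is $c_1>0$ with the following property. Suppose that $|\theta-\theta^\circ|,|\theta'-\theta^\circ|\le c_1$, that $|U|,|U'|,|G|,|G'|\le M\le c_1$, and that $mh^d\le c_1$. Then*
$$
\begin{aligned}H^2\{\bar P(\theta,U,G),\bar P(\theta',U',G')\}\le{}& Cm\|D-D'\|^2\\&+Cm^2h^d\big(\|\theta-\theta'\|^2+M^2\|U-U'\|^2+M^2\|G-G'\|^2\big).\end{aligned}
$$

*Proof.* Condition on the covariates, whose law is the same under both mixtures. Join $i$ and $j$ when $|X_i-X_j|_\infty\le2h$. Different connected components involve disjoint sets of signs. The conditional densities therefore factor over components $I$, with factors $F_I=\mathrm E_\zeta\prod_{i\in I}L_i$. Squared Hellinger distance is subadditive over products. A component of size $k$ contributes at most $2^k\sup|F_I-F_I'|^2$, because $F_I\ge2^{-k}$.

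If $k=1$, then $F_I-F_I'=l_0(D-D')$ by (8). This gives the first term.

If $k\ge2$, regard $F_I$ as a polynomial in the values of $\theta$, $U$ and $G$ at the $k$ points. Its first and second derivatives are bounded by $C^k$ on the admissible range. It is even in the joint vector of values of $U$ and $G$. Its first derivatives in those variables therefore vanish when $U=G=0$, and are at most $C^kM$ in general. Hence the component contributes at most $C^k\sum_{i\in I}\Delta(X_i)^2$, where
$$
\Delta=|\theta-\theta'|+M|U-U'|+M|G-G'| .
$$
Given $X_i$, a union bound over spanning trees shows that the component of $i$ has size $k$ with probability at most
$$
\binom{m-1}{k-1}k^{k-2}(Ch^d)^{k-1}\le(C'mh^d)^{k-1}.
$$
For small $c_1$, summing over $k\ge2$ and over $i$ gives $Cm^2h^d\|\Delta\|^2$. ∎

Mixtures over random signs are standard (Robins et al., 2009). Shen et al. (2020) use a related splitting of the design into clusters.

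**Lemma 2.** *Let $\theta,\theta'$ be contrasts in the model, and let $\delta=\|\theta-\theta'\|_\infty$. Suppose that $0<w\le1$, $mh^d\le c_1$, $0<u_0\le c_1/2$ and $\delta\le wu_0^2/4$. Then there is a function $0\le U'\le2u_0$ such that*
$$
H^2\{\bar P(\theta,u_0,0),\bar P(\theta',U',0)\}\le C\delta^2\big[m\,\mathrm P(|\theta'|\le w)+m^2h^d\,\mathrm E\{(|\theta'|\vee w)^{-2}\}\big] \tag{9}
$$
*and, for every choice of signs,*
$$
\|u_0\zeta\|_{C^\alpha}+\|U'\zeta\|_{C^\alpha}\le C\big\{u_0h^{-\alpha}+\delta(wu_0)^{-1}(h\wedge w)^{-\alpha}\big\}. \tag{10}
$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-1/2,1/2]$ and equal to 1 outside $[-1,1]$. Set
$$
v=(1-u_0^2)\,\chi(\theta'/w)\,\frac{\theta'-\theta}{\theta'},\qquad U'=(u_0^2+v)^{1/2}.
$$
Then $|v|\le2\delta/(|\theta'|\vee w)\le u_0^2/2$, and $u_0|U'-u_0|\le|v|$. Also,
$$
D'-D=(1-u_0^2)\{1-\chi(\theta'/w)\}(\theta'-\theta).
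$$
Since $|\theta'|\le1$, Lemma 1 with $M=2u_0$ gives (9).

The contrasts lie in a finite-dimensional space of smooth functions, and $\chi(y)/y$ has bounded derivatives. Hence $|\partial^kv|\le C\delta w^{-1-k}$ for $k\le\lceil\alpha\rceil$. The chain rule gives $|\partial^k(U'-u_0)|\le C\delta(wu_0)^{-1}w^{-k}$, and so
$$
|\partial^k\{(U'-u_0)\zeta\}|\le C\delta(wu_0)^{-1}(h\wedge w)^{-k}.
$$
A function with $|\partial^kF|\le ay^{-k}$ for all $k\le\lceil\alpha\rceil$ and some $y\le1$ has $\|F\|_{C^\alpha}\le Cay^{-\alpha}$. Applying this to $u_0\zeta$ and $(U'-u_0)\zeta$ gives (10). ∎

In the Hölder model, $\sqrt{\nu^\circ}\in C^\alpha$. The laws in Lemma 2 therefore belong to that model whenever the right side of (10) is below a small constant.

**Lemma 3.** *Under Assumption 2, there are $r_1>0$ and a smooth function $\omega:\mathbb R^d\to[0,1]$, supported in a closed cube $\mathcal X_0\subset(0,1)^d$ and with $\int\omega zz^\top$ nonsingular, such that the following hold uniformly over $|b|\le r_1$.*

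*(i) $\mathrm{vol}\{x\in\mathcal X:|f_b|\le w\}\le Cw$ for all $w>0$.*

*(ii) For each unit vector $v$ there is a ball $O_v\subset\{\omega=1\}$ on which $|v^\top q|\ge c$, and $\mathrm{vol}\{x\in O_v:f_b\in I\}\ge c|I|$ for all intervals $I\subset[-c,c]$.*

*(iii) For $F\in C^\alpha(\mathcal X_0)$, the image of the measure $\omega F\,dx$ under $f_b$ has a density $\mathcal I_bF$ on $[-c,c]$, with $\|\mathcal I_bF\|_{C^\alpha}\le C\|F\|_{C^\alpha}$.*

*Proof.* By Assumption 2(iii), there are finitely many points $x_j\in\mathcal Z$ at which the vectors $q(x_j)$ span. Thus $\max_j|v^\top q(x_j)|$ is bounded below over unit vectors. Take each $O_v$ from a fixed family of small balls centered at the $x_j$. Choose $\omega=1$ on a large interior cube containing these balls.

Cover the compact zero set of $\theta^\circ$ in $\mathcal X$ by finitely many open boxes, on each of which one partial derivative of $\theta^\circ$ is bounded away from zero. For small $r_1$ and $c$, the boxes cover $\{x\in\mathcal X:|f_b|\le c\}$. On each box, $f_b$ can replace the corresponding coordinate. This change of variables and its inverse have derivatives bounded uniformly in $b$. The volume bounds follow from the bounds on its Jacobian. Part (iii) follows by taking a smooth partition of unity and integrating out the other coordinates. ∎

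Integrating (i) and (ii) over levels gives, for $0<w\le1$,
$$
\mathrm E(|f_b|\vee w)^{-1}\le C\log(2/w),\qquad \mathrm E(|f_b|\vee w)^{-2}\le C/w,\qquad \mathrm E\frac{qq^\top}{|f_b|\vee w}\succeq c\log(2/w)\,I. \tag{11}
$$

### 5.2 Proof of Theorem 1

Fix a vector $a$, and let $\varphi=\varphi^\circ+an^{-1/2}$ and $\phi=\phi^\circ$. The corresponding contrast $\theta'$ has $\delta=\|\theta'-\theta^\circ\|_\infty=O(m^{-1/2})$. We construct a mixture $\bar P_0=\bar P(\theta^\circ,u_0,0)$, not depending on $a$, that is asymptotically as close as we like to a mixture of laws in the model with contrast $\theta'$. Let $c_2$ be a small constant.

In the Hölder model, take $h=m^{-\gamma}$ with $1/d<\gamma<1/(4\alpha)$, and $u_0=c_2h^\alpha$. In the black-box model, take $h=m^{-3/d}$ and $u_0=c_2\epsilon_e$, and first consider those $m$ for which $\epsilon_e\ge\epsilon_\mu$. In both cases $mh^d\to0$ and $\delta=o(u_0^2)$, so Lemma 2 eventually applies for any fixed $w$. Its laws have $\mu=\mu^\circ$. They lie in the model by (10) in the first case, and because $U'\le2u_0$ in the second. By (9), the limit superior of the squared distance is at most $C_a\mathrm P(|\theta^\circ|\le2w)$. This tends to zero with $w$.

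For those $m$ with $\epsilon_e<\epsilon_\mu$, use instead
$$
U=U'=u_0,\qquad G=0,\qquad G'=(\theta-\theta')(1-u_0^2)/u_0, \tag{12}
$$
with $\theta=\theta^\circ$. Then $D=D'$ and $\|G'\|_\infty=o(\epsilon_\mu)$. Lemma 1 shows that the distance tends to zero.

Now apply $\hat\varphi$ to the real trial and to artificial observational data drawn from $\bar P_0$. This defines a randomized trial-only estimator $\check\varphi$. Since $\ell$ is bounded, its risk under $Q_\varphi^n$ is at most the supremum in the theorem plus $o(1)$, provided that $|a|\le T$.

For a model that is differentiable in quadratic mean with nonsingular information $\Gamma$, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that
$$
\sup_{I\text{ finite}}\liminf_n\max_{a\in I}\mathrm E_{\varphi^\circ+an^{-1/2}}\,\ell\{n^{1/2}(\check\varphi-\varphi^\circ)-a\}\ge \mathrm E\,\ell\{\mathcal N(0,\Gamma^{-1})\}.
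$$
Randomized estimators are covered by appending an independent uniform variable to each observation. The theorem follows. ∎

### 5.3 Lower bounds in Theorems 2 and 3

**Proposition 2.** *In the setting of either theorem, let $\theta,\theta'$ be contrasts in the model. Suppose that either (a) $\delta=\|\theta-\theta'\|_\infty\le c_3\rho$, or (b) $\theta'=(1-\eta)\theta$ with $0\le\eta\le c_3\bar\rho$. If the constant $c_3$ is small enough, there are priors on observational laws allowed by the model, with contrasts $\theta$ and $\theta'$, whose $m$-sample mixtures are within Hellinger distance $1/10$.*

*Proof.* We first choose $c_2$ small, and then choose $c_3$ small relative to $c_2^2$.

*Black-box model, case (a).* Take $h=m^{-3/d}$, so that the second term in Lemma 1 is negligible. We need uniformly small amplitudes with $\|U\|,\|U'\|\le2^{-d/2}\epsilon_e$, with $\|G\|,\|G'\|\le2^{-d/2}\epsilon_\mu$, and with $m\|D-D'\|^2$ small. Write $\rho=\rho_0+\rho_1$.

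Suppose first that $\delta\le Cc_3\rho_0$. If $m^{-1/2}\ge\epsilon_e\epsilon_\mu$, set all amplitudes to zero. Otherwise use (12) with $u_0=c_2\epsilon_e$. This settles the case $\rho_1\le\rho_0$.

Now let $\rho_1>\rho_0$. Then $\Lambda>1$, $\rho_1\le\epsilon_e^2$ and $\delta\le2c_3\rho_1$. Put $w=\max(\rho_1,\Lambda^{-2})\le1$. On $\{|\theta|>w\}$ the two contrasts have the same sign, and we set
$$
G=G'=0,\qquad U^2=(1-\theta'/\theta)_+,\qquad U'^2=(1-\theta/\theta')_+ .
$$
On this set, $D=D'$ and $U^2,U'^2\le2\delta/|\theta|\le4c_3$. By (11), it contributes at most $C\delta\log(2/w)\le Cc_3\epsilon_e^2$ to $\|U\|^2$ and $\|U'\|^2$.

The remaining strip has probability at most $Cw$. If $w\rho_1^2\le4/m$, set all amplitudes to zero on it, which gives $m\|D-D'\|^2\le Cc_3^2$. Otherwise we claim that
$$
w^{1/2}\rho_1\le2\epsilon_\mu,\qquad w\rho_1\le2\epsilon_e\epsilon_\mu. \tag{13}
$$
If $w=\rho_1$, then $4/m<\rho_1^3\le m^{-1}+\epsilon_\mu^2$, so $\rho_1^{3/2}\le2\epsilon_\mu$. Together with $\rho_1^{1/2}\le\epsilon_e$, this gives (13). If $w=\Lambda^{-2}$, then $2m^{-1/2}<w^{1/2}\rho_1\le\rho_0$, so $w^{1/2}\rho_1\le2\epsilon_e\epsilon_\mu$. This also gives (13).

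Use (12) on the strip, with $u_0=c_2\min(1,\epsilon_ew^{-1/2})$. Then $D=D'$ everywhere. The strip contributes at most $Cc_2^2\epsilon_e^2$ to $\|U\|^2$ and $\|U'\|^2$. By (13),
$$
\|G'\|\le C\delta w^{1/2}/u_0\le C(c_3/c_2)\epsilon_\mu .
$$
Finally, $u_0\ge c_2\epsilon_e$ gives $|G'|\le2c_3/c_2$.

*Black-box model, case (b).* If $\epsilon_e^2\le\rho_0$, then $\|\theta-\theta'\|_\infty\le2c_3\rho_0$, which was treated above. Otherwise take $U^2=\eta$ and $U'=G=G'=0$, so that $D=D'$.

*Hölder model.* If $d\le4\alpha$, zero amplitudes suffice in both cases. Let $d>4\alpha$.

For (a), take $(w,h)$ as in (5) and $u_0=c_2h^\alpha$. Then $mh^d=w^2\to0$ and $\delta\le c_3wh^{2\alpha}\le wu_0^2/4$, so Lemma 2 applies. By (5), the right side of (10) is at most $C(c_2+c_3/c_2)$, so all the laws lie in the model. By (9), Lemma 3(i), (11) and (5),
$$
H^2\le C\delta^2(mw+m^2h^d/w)\le Cc_3^2 .
$$

For (b), take $h=\bar h$, $U'=u_0=c_2\bar h^\alpha$, $U^2=u_0^2+\eta(1-u_0^2)$ and $G=G'=0$. Since $\bar\rho=\bar h^{2\alpha}$, the constant $U$ is at most $2u_0$, and the laws lie in the model. Also $D=D'$, $u_0|U-U'|\le\eta$ and $m\bar h^d\to0$. Lemma 1 gives $H^2\le Cm^2\bar h^d\eta^2\le Cc_3^2$. ∎

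We now deduce the lower bounds. Compare $\psi^\circ$ with a parameter that differs from it only in $\varphi_1$, by a vector of length $c\min(t,n^{-1/2},\rho)$. By Proposition 2(a) and (7), the two joint mixtures for the two studies are within total variation distance $1/5$. The error probabilities of any test between them sum to at least $4/5$. Hence $R(t)\gtrsim\min(t,n^{-1/2},\rho)$. Taking $t=r$ gives $\delta^*\gtrsim\min(n^{-1/2},\rho)$.

Next let $\psi$ differ from $\psi^\circ$ only in $\varphi_1$, with $|\varphi_1|=t/2$, and put $\eta=c\min(\bar\rho,n^{-1/2}/t)$. Define $\psi'$ by
$$
\varphi_1'=(1-\eta)\varphi_1,\qquad \varphi_2'=\varphi_2,\qquad \lambda_{\phi'}=\lambda_\phi-\eta\theta^\circ .
$$
For small $c$, this parameter is in the model, and $\theta'=(1-\eta)\theta$. Proposition 2(b) and (7) give $R(t)\gtrsim\min(t\bar\rho,n^{-1/2})$. The two bounds on $R(t)$ together give the lower bound in (3). ∎

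### 5.4 Upper bound in Theorem 2

Below, $O_{\mathrm P}(x)$ denotes a quantity bounded by $Cx$ with a prescribed probability close to one, uniformly over the model.

In both theorems it suffices to estimate $s$ with error $O_{\mathrm P}(\bar\rho)$ and $b$ with error $O_{\mathrm P}(\rho)$. Indeed,
$$
|\tilde s\hat b_1-\varphi_1|\le2|\hat b-b|+2|\varphi_1|\,|\tilde s-s|,
$$
and the test that rejects when $|\hat b_1|>C\rho$ detects $|\varphi_1|\ge C'\rho$. The zero estimator has error at most $t$. In the trial, regressing the inverse probability weighted outcome on $z_\tau$, with the known Gram matrix, gives error $O_{\mathrm P}(n^{-1/2})$.

*Residual regression.* By (2), the Gram matrix has expectation at least $cI$. The estimating function at the truth has mean $\mathrm E\{z(\Delta_e\Delta_\mu-\theta\Delta_e^2)\}$ and bounded variance. Hence $|\tilde s-s|+|\tilde b-b|=O_{\mathrm P}(\bar\rho)$.

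*Maximum score.* Let $\mathbb M(b')=\mathrm E[\theta\nu1\{f_{b'}>0\}]$, and write $b'=b+\delta v$ with $|v|=1$. The difference $\mathbb M(b)-\mathbb M(b')$ is the integral of $|\theta|\nu p$ over the set where the two indicators disagree. On $O_v$, the function $v^\top q$ has a constant sign. The indicators disagree there whenever $f_b$ has the opposite sign and $c\delta/2<|f_b|<c\delta$. Lemma 3(ii) therefore gives $\mathbb M(b)-\mathbb M(b')\ge c\delta^2$.

For $|b'-b|\le\delta$, the functions $\tilde A\tilde Y(1\{f_{b'}>0\}-1\{f_b>0\})$ form a VC-subgraph class of bounded index, with envelope $1\{|f_b|\le C\delta\}$. For such a class with envelope $F$, the expected supremum of $|\mathrm P_m-\mathrm E|$ is at most $Cm^{-1/2}\|F\|$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the Cauchy–Schwarz inequality and $|\Delta_e|\le1$, the term $\Delta_e\Delta_\mu$ in (2) contributes at most $\epsilon_\mu\|F\|$. Thus, by Lemma 3(i),
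$$
\mathrm E\sup_{|b'-b|\le\delta}\big|(\mathbb M_m-\mathbb M)(b')-(\mathbb M_m-\mathbb M)(b)\big|\le C(m^{-1/2}+\epsilon_\mu)\delta^{1/2}.
$$
Markov's inequality gives $\mathrm P(\delta/2<|\check b-b|\le\delta)\le C(m^{-1/2}+\epsilon_\mu)\delta^{-3/2}$. Summing over dyadic $\delta$ yields $|\check b-b|=O_{\mathrm P}\{(m^{-1}+\epsilon_\mu^2)^{1/3}\}$.

*Inverse contrast weighting.* The preceding estimators attain $\rho$ unless $\Lambda$ exceeds a large constant and the logarithmic term attains the minimum in $\rho$. In that case $\bar\rho\le2\epsilon_e^2$. Moreover, $(m^{-1}+\epsilon_\mu^2)^{1/2}\le\rho_0/\epsilon_e=\epsilon_e/\Lambda$, so
$$
\epsilon_e^2\le\Lambda^{-1}\log^{3/2}(2+\Lambda)\le Cw,\qquad w=\Lambda^{-1/2}.
$$
It follows that $\|\varpi f_b\|_\infty\le1+C|\tilde b-b|/w=O_{\mathrm P}(1)$. Equation (4) reads
$$
\tilde s\,\mathrm P_m(\varpi qq^\top\tilde A^2)(\hat b-b)=\mathrm P_m\{\varpi q\tilde A(\tilde Y-\tilde sf_b\tilde A)\}.
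$$
Given the first stage, the right side has standard deviation at most $Cm^{-1/2}/w$ and mean
$$
\mathrm E\big[\varpi q\,\Delta_e\Delta_\mu+\varpi f_b\,q\{(s-\tilde s)\nu-\tilde s\Delta_e^2\}\big].
$$
It is therefore $O_{\mathrm P}(\rho_0/w+\epsilon_e^2)=O_{\mathrm P}(\epsilon_e^2)$. By (2) and (11), the matrix on the left has conditional mean at least $c\log(2/w)I$. Its entries have standard deviation at most $C\rho_0/w\le C\Lambda^{-1/2}$. Hence $|\hat b-b|=O_{\mathrm P}\{\epsilon_e^2/\log(2+\Lambda)\}$. ∎

### 5.5 Upper bound in Theorem 3

*Moments of the second-order statistics.* Let $g$ be bounded and supported in $\mathcal X_0$, let $h\le m^{-1/d}$, and write $\bar V=\mathrm E(V\mid X)$. Integration gives
$$
\mathrm E\,\hat C_{V,h}(g)=\int g\,\big\{\mathrm{cov}(A,V\mid X=x)+(e-J_h*e)(\bar V-J_h*\bar V)\big\}\,dx .
$$
By Young's inequality, $\iint\Omega^2\le Ch^{-d}\|g\|^2$, and both marginal integrals of $|\Omega|$ have $L_2$ norm at most $C\|g\|$. The Hoeffding decomposition then bounds the variance by
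$$
C\|g\|^2(m^{-1}+m^{-2}h^{-d})\le C\|g\|^2m^{-2}h^{-d}.
$$
Put $\Delta_h=e-J_h*e$. On $\mathcal X_0$ we have $|\Delta_h|\le Ch^\alpha$ and $|\mu-J_h*\mu|\le Ch^\beta$. Since $\alpha+\beta\ge d/2$,
$$
\begin{aligned}\hat C_Y(g)&=\int g\theta\nu+O_{\mathrm P}(\|g\|m^{-1/2}),\\ \hat C_{A,h}(g)&=\int g(\nu+\Delta_h^2)+O_{\mathrm P}\{\|g\|(m^2h^d)^{-1/2}\}.\end{aligned} \tag{14}
$$
Taking $h=\bar h$ gives $|\tilde s-s|+|\tilde b-b|=O_{\mathrm P}(\bar\rho)$. This completes the case $d\le4\alpha$.

*Cancellation across the zero set.* Now let $d>4\alpha$, take $(w,h)$ as in (5), and condition on $(\tilde s,\tilde b)$. Lemma 3(i) gives $\int|\varpi|\le C$ and $\|\varpi\|\le Cw^{-1/2}$. By Lemma 3(iii),
$$
\int\varpi f_{\tilde b}F\,dx=w\int yK(y)\,(\mathcal I_{\tilde b}F)(wy)\,dy .
$$
The moment conditions on $K$ annihilate the Taylor polynomial of $\mathcal I_{\tilde b}F$ of degree $\lceil\alpha\rceil-1$. Combining this with the trivial bound gives
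$$
\Big|\int\varpi f_{\tilde b}F\Big|\le Cw\min\big(\|F\|_\infty,\ w^\alpha\|F\|_{C^\alpha}\big). \tag{15}
$$

Let $k=\lceil\alpha\rceil-1$. For $j\le k$, the derivative $\partial^j\Delta_h$ is bounded by $Ch^{\alpha-j}$ on $\mathcal X_0$. Its Hölder seminorm of order $\alpha-k$ is at most $Ch^{k-j}$. This is immediate for $j=k$ and follows by interpolation for $j<k$. Leibniz's rule gives $\|\Delta_h^2\|_{C^\alpha}\le Ch^\alpha$. Thus (15) and (5) yield
$$
\Big|\int\varpi f_{\tilde b}\,q\Delta_h^2\Big|\le Cwh^\alpha(h\wedge w)^\alpha=C\rho,\qquad \Big|\int\varpi f_{\tilde b}\,q\nu\Big|\le Cw^{1+\alpha}. \tag{16}
$$

*Contraction.* From (5), $(m^2h^dw)^{-1/2}=\rho/w\le h^{2\alpha}$. This implies $h\ge\bar h$, and hence $\bar\rho\le h^{2\alpha}$. Equation (6) reads
$$
\tilde s\,\hat C_{A,h}(\varpi qq^\top)(\hat b-b)=\hat C_Y(\varpi q)-\tilde s\,\hat C_{A,h}(\varpi qf_b).
$$
By (14) and Lemma 3(iii), $\hat C_{A,h}(\varpi qq^\top)=\{\mathcal I_{\tilde b}(qq^\top\nu)\}(0)+o_{\mathrm P}(1)$. The leading term is at least $cI$ by Lemma 3(ii).

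Let $\Delta=|\tilde b-b|$. Then $|f_b-f_{\tilde b}|\le C\Delta$ and $\|\varpi qf_b\|\le C(w+\Delta)w^{-1/2}$. By (14), the right side of the equation equals
$$
(s-\tilde s)\int\varpi qf_b\nu-\tilde s\int\varpi qf_b\Delta_h^2+O_{\mathrm P}\big\{(mw)^{-1/2}+(w+\Delta)(m^2h^dw)^{-1/2}\big\}.
$$
By (16), the first term is $O_{\mathrm P}\{h^{2\alpha}(w^{1+\alpha}+\Delta)\}$, and $h^{2\alpha}w^{1+\alpha}\le\rho$. By (16) and (5), the other two terms are $O_{\mathrm P}(\rho+h^{2\alpha}\Delta)$. Therefore
$$
|\hat b-b|=O_{\mathrm P}\big(\rho+h^{2\alpha}|\tilde b-b|\big).
$$
Both $h$ and $\rho$ are fixed negative powers of $m$. A number of updates depending only on $(\alpha,d)$ thus gives error $O_{\mathrm P}(\rho)$. ∎

### 5.6 Proof of Proposition 1

If $\epsilon_e\le\epsilon_\mu$, residual regression has the stated rate. If $\epsilon_e\epsilon_\mu$ exceeds a fixed small constant, the zero estimator has it. Assume that neither case holds.

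Let $\sigma^2$ be the common variance. Since $\mathrm{var}(Y\mid X)=\sigma^2+\theta^2\nu$, equation (2) gives
$$
\mathrm E(\tilde Y^2-\theta\tilde A\tilde Y\mid X)=\sigma^2+\Delta_\mu^2-\theta\Delta_e\Delta_\mu. \tag{17}
$$
For a small constant $w_0$, let $\mathcal S=\{|\theta^\circ|\le w_0\}$ and
$$
g=z\,\mathrm{sgn}(\theta^\circ)-\mathrm E\{z\,\mathrm{sgn}(\theta^\circ)\}\,1_{\mathcal S}/\mathrm P(\mathcal S).
$$
Then $g$ is bounded, $\mathrm Eg=0$, and $\mathrm E|g|\le C$ uniformly in $w_0$. Estimate the coefficients of $\theta$ by $\{\mathrm P_m(gz^\top\tilde A\tilde Y)\}^{-1}\mathrm P_m(g\tilde Y^2)$. The matrix being inverted has expectation
$$
\mathrm E(zz^\top|\theta^\circ|\nu)+O(w_0+r+\epsilon_e\epsilon_\mu/w_0).
$$
The first term is at least $cI$, so the expectation has a bounded inverse when $w_0$, $r$ and then $\epsilon_e\epsilon_\mu$ are small. Because $\mathrm Eg=0$, the constant $\sigma^2$ in (17) drops out of the estimating equation. The error is $O_{\mathrm P}(m^{-1/2}+\epsilon_\mu^2+\epsilon_e\epsilon_\mu)$, and $\epsilon_\mu<\epsilon_e$. ∎

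## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kallus, N. (2021). More efficient policy learning via optimal retargeting. *J. Amer. Statist. Assoc.* 116, 646–658.

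Kallus, N., Puli, A. M. and Shalit, U. (2018). Removing hidden confounding by experimental grounding. *Advances in Neural Information Processing Systems* 31.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* 30, 67–80.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3, 205–228.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* 23, 2379–2412.

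Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, S., Liu, S., Zeng, D. and Wang, X. (2020). Data fusion methods for the heterogeneity of treatment effect and confounding function. arXiv:2007.12922, revised version.
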